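\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,natbib}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{assumptions}[theo]{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\cond}{\overset{d}{\to}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cspace}{C([0,1])}
\newcommand{\norminf}[1]{\lVert #1\rVert_{\infty}}

\begin{document}
\title{When can a supremum-type statistic be selfnormalized?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfnormalization divides a statistic by a random scale so that the limit of the ratio is free of the long-run covariance. We determine whether this is possible for the supremum norm of a functional estimation error. If a normalizer of any kind makes the ratio pivotal, even just for independent Gaussian errors of rank three, then the logarithm of the limit has a compactly supported characteristic function. The limit therefore has no finite moment of any nonzero order, which rules out Student's law and the other classical selfnormalized limits. Nevertheless, exact selfnormalizers exist. We construct one that requires only a nondegenerate weak invariance principle and has no tuning sequence. The two results match: critical values bounded by $q(\alpha)$ at small levels $\alpha$ are attainable if and only if $\int_0^1 d\alpha/\{\alpha\log q(\alpha)\}<\infty$. The same holds for the $L^p$ norms. We also show that no fixed number of batch means can selfnormalize the supremum norm, and we give a necessary and sufficient condition for an arbitrary family of continuous limit laws to admit a selfnormalizer.
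\end{abstract}

\section{Introduction}

The limit distribution of a time series mean involves the long-run variance, which is hard to estimate well. Selfnormalization avoids the estimation. One divides the estimation error by a random scale computed from partial sums. The long-run variance cancels, and one table of critical values serves all processes that satisfy an invariance principle (\citealp{kvb,lobato,shao10}; see \citealp{shao15} for a review). \citet{shaozhang} carried the idea over to change point tests. \citet{dkv} applied it to relevant hypotheses for $L^2$-valued series, where the statistic is asymptotically linear.

For curves the supremum norm is often preferable, because its balls are simultaneous confidence bands \citep{dka}. The limit now depends on a whole covariance operator, and the known constructions break down. \citet{zhangshao} note that the supremum of the pointwise selfnormalized ratios is not pivotal, and \citet{shaopolitis} meet a similar problem in fixed-$b$ subsampling. The available selfnormalized procedures therefore replace the supremum by something else. \citet{zhangshao} split the sample and project onto one direction. \citet{bastian}, whose paper is our starting point, tests for relevant changes with a bias-corrected soft maximum, which is asymptotically linear when the extremal set is regular.

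Bastian also explains why no earlier results exist in this framework. The usual cancellation needs a nuisance parameter that enters the limit as a factor, and for a supremum it does not. This accounts for the failure of the usual normalizers. It leaves open whether another normalizer succeeds, since its law might vary with the covariance in just the way required. To our knowledge this question has not been answered for any infinite-dimensional norm.

We answer it here. Let $d$ be the change in the mean of a functional time series and $\widehat d_n$ its usual estimator. We ask for positive statistics $V_n$ such that
\[
 \frac{\sqrt n\,\norminf{\widehat d_n-d}}{V_n}
\]
has the same nondegenerate limit for every long-run covariance. On the logarithmic scale this is a deconvolution problem: one law must contain the law of $\log\norminf G$ as a convolution factor for every Gaussian process $G$. We show that every sufficiently high frequency is a zero of the characteristic function of one of these factors. This forces extremely heavy tails. At low frequencies, in contrast, the deconvolution is uniformly stable, and it can be carried out exactly from the data.

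The situation resembles the Behrens--Fisher problem, where \citet{linnik} showed that nonrandomized similar tests exist but cannot be regular. We use his idea of continuing analytically in a nuisance parameter in one proof. Other ingredients are the infinite products of \citet{ingham} and the Bernoulli factory of \citet{keane}. The idea that smoothing can turn a signed measure into a positive one appears in \citet{ruzsa}.

Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item We prove that no normalizer with a bounded moment of any nonzero order gives asymptotically exact bands over an interval of levels. No continuity or invariance of the normalizer is assumed.
\item We construct an exact selfnormalizer for the unmodified supremum norm. It yields confidence bands and a supremum-type CUSUM test with a pivotal limit. Together with (i) this determines the attainable growth of the critical values.
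\item We characterize the families of continuous limit laws, Gaussian norms or not, that admit a selfnormalizer.
\end{enumerate}

\section{Methodology}

We observe random elements $X_1,\dots,X_n$ of $\Cspace$ with
\[
 X_i=\mu_1+\epsilon_i\quad(i\le k_0),\qquad X_i=\mu_2+\epsilon_i\quad(i>k_0).
\]
Here $k_0=\lfloor n\tau_0\rfloor$ for a fixed $\tau_0\in(0,1)$, and we write $d=\mu_1-\mu_2$. Let $\widehat k_n$ be the smallest maximizer of $\norminf{\sum_{i\le k}(X_i-\overline X_n)}$ over $1\le k<n$. Put $\widehat\tau_n=\widehat k_n/n$ and
\[
 \widehat d_n=\frac1{\widehat k_n}\sum_{i\le\widehat k_n}X_i-\frac1{n-\widehat k_n}\sum_{i>\widehat k_n}X_i,
 \qquad
 N_n=\sqrt{n\widehat\tau_n(1-\widehat\tau_n)}\,\norminf{\widehat d_n-d}.
\]
Sums with noninteger limits are interpolated linearly.

\begin{assumptions}\label{ass}~
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item The process $\mathbb U_n(r)=n^{-1/2}\sum_{i\le nr}\epsilon_i$ converges weakly in $C([0,1];\Cspace)$ to a centered $\Cspace$-valued Brownian motion $\mathbb B$.
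\item $G=\mathbb B(1)$ is not almost surely zero.
\end{enumerate}
\end{assumptions}

Assumption (A1) is the invariance principle used by \citet{bastian}. His assumption on the break estimator follows from it, and $N_n\cond\norminf G$ whenever $d\ne0$; see Lemma~\ref{lem:oracle}.

A \emph{normalizer} is any sequence of Borel statistics $V_n=V_n(X_1,\dots,X_n)$ with values in $(0,\infty)$. It may involve bandwidths and covariance estimators. We call it \emph{exact} if there is a random variable $\T$ with values in $(0,\infty)$ such that
\[
 T_n:=N_n/V_n\cond\T
\]
for all $\mu_1\ne\mu_2$ and all errors that satisfy Assumptions~\ref{ass}. The quantiles of $\T$ then give simultaneous confidence bands for $d$ at all levels. Our main result describes how small these quantiles can be.

\begin{theo}[Attainable critical values]\label{theo:main}
Let $q:(0,1)\to[e,\infty)$ be nonincreasing. There is an exact normalizer whose limit satisfies $\Pr(\T>q(\alpha))\le\alpha$ for all sufficiently small $\alpha$ if and only if
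\begin{equation}\label{eq:test}
 \int_0^1\frac{d\alpha}{\alpha\log q(\alpha)}<\infty .
\end{equation}
\end{theo}

Thus critical values of order $\alpha^{-c}$ are impossible for every $c$, and so is the order $\alpha^{-\log\log(1/\alpha)}$. The order $\alpha^{-\{\log\log(1/\alpha)\}^{1+\delta}}$ is attainable for every $\delta>0$. The next two subsections give stronger forms of the two directions.

\subsection{The obstruction}

A very small class of models already causes the difficulty. Let $\mathcal G$ consist of the models with
\[
 \epsilon_i=\xi_{i1}\phi_1+\xi_{i2}\phi_2+\xi_{i3}\phi_3 ,
\]
where the $\xi_{ij}$ are independent standard normal variables, $\phi_1,\phi_2,\phi_3$ are linearly independent polynomials, and $\mu_1\ne\mu_2$ lie in the unit ball of their span.

\begin{theo}[No regular normalizer is exact]\label{theo:nogo}
There is an absolute constant $s_0$ such that the following holds for every normalizer $V_n$.
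\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Suppose that $T_n\cond\T$ in every model of $\mathcal G$, for one random variable $\T$ with values in $(0,\infty)$. Then
\[
 \E\,\T^{\ii s}=0\qquad\text{for all real $s$ with }|s|\ge s_0 .
\]
Moreover $\E\,\T^\eta=\infty$ for every real $\eta\ne0$, and
\begin{equation}\label{eq:logint}
 \int_1^\infty\frac{|\log\Pr(\log\T>x)|}{x^2}\,dx<\infty .
\end{equation}
\item Suppose only that, for each $\alpha$ in some nondegenerate interval, there is $q_\alpha\in(0,\infty)$ with $\Pr(T_n>q_\alpha)\to\alpha$ in every model of $\mathcal G$. Then, for every choice of $\phi_1,\phi_2,\phi_3$ and every real $\eta\ne0$,
\[
 \sup_{\mu_1,\mu_2}\E\,V_n^\eta\longrightarrow\infty ,
\]
where the supremum is over the means allowed in $\mathcal G$.
\end{enumerate}
\end{theo}

The classical selfnormalized limits, including the one in \citet{bastian}, are ratios of a normal variable and an independent Gaussian seminorm. Their absolute values have a finite moment of order $-1/2$, so part (a) excludes all of them. Part (b) shows that restricting attention to levels between, say, one and ten percent does not help.

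\subsection{An exact selfnormalizer}

For $a>0$ let $\mathcal B_a$ be the class of smooth probability densities $f$ on $\R$ with
\[
 |f^{(m)}(x)|\le a^mf(x)\qquad\text{for all }m\ge1,\ x\in\R .
\]
By Lemma~\ref{lem:product}, one member of $\mathcal B_{1/7}$ is
\[
 f(x)\propto\prod_{k=1}^\infty\varphi\Big(\frac{x}{14k^2}\Big),
 \qquad\varphi(x)=\frac12\Big(1+\frac{\sin x}{x}\Big).
\]
By Theorem~\ref{theo:nogo} and Bernstein's inequality, the density of $\log\T$ must satisfy $\int|f^{(m)}|\le s_0^m$. We now show that a pointwise version of this condition is sufficient.

The normalizer is built from bridges on disjoint blocks. Let $S_n(r)=n^{-1/2}\sum_{i\le nr}X_i$. For $I=[r,r']\subset[0,1]$ and $u\in[0,1]$ define
\[
 \mathbb B_n^I(u)=|I|^{-1/2}\big\{S_n(r+u|I|)-(1-u)S_n(r)-uS_n(r')\big\}.
\]
Put $I_j(b)=[b/(j+1),b/j]$ and
\[
 N_{n,j}=2\,\big\lVert\mathbb B_n^{I_j(\widehat\tau_n/2)}(1/2)\big\rVert_\infty,\qquad j\ge1 .
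\]
We call a Borel function $v:[0,\infty)^\N\to(0,\infty)$ \emph{homogeneous} if $v(cx)=cv(x)$ whenever $c>0$ and $x_1>0$.

\begin{theo}[Exact selfnormalization of the supremum norm]\label{theo:exist}
For every $f\in\mathcal B_{1/7}$ there is a homogeneous function $v$, depending only on $f$, such that under Assumptions~\ref{ass} and for every $d\ne0$
\[
 \frac{N_n}{v(N_{n,1},N_{n,2},\dots)}\cond\T,
\]
where $\log\T$ has density $f$.
\end{theo}

The function $v$ does not depend on $n$ and uses no external randomization. The limit does not even depend on $\tau_0$.

The idea is as follows. In the limit the numerator and the block statistics are independent copies $N_0,N_1,N_2,\dots$ of $\norminf G$. We take $v=N_1e^{-Y}$, so that $\log(N_0/v)=D+Y$ with $D=\log(N_0/N_1)$. The density of $Y$ must then be $f$ deconvolved by the unknown law of $D$. We expand this deconvolution in a series and show that it is positive. We then draw from it exactly, using $N_2,N_3,\dots$ and without estimating the law of $D$.

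The same function $v$ works for every Gaussian norm, so it also applies to the classical hypothesis $d=0$. Fix a trimming fraction $b\in(0,1/2)$ and put $\mathcal C_n^I=\sup_{b\le u\le1-b}\norminf{\mathbb B_n^I(u)}$.

\begin{cor}[A selfnormalized supremum-type CUSUM test]\label{cor:cusum}
Let Assumptions~\ref{ass} hold, and let $v$ and $\T$ be as in Theorem~\ref{theo:exist}. The statistic
\[
 \mathcal C_n^{[0,1]}\big/v\big(\mathcal C_n^{I_1(b)},\mathcal C_n^{I_2(b)},\dots\big)
\]
converges in distribution to $\T$ if $d=0$. It tends to infinity in probability if $\tau_0\in(b,1-b)$ and $d=d_n$ satisfies $\sqrt n\norminf{d_n}\to\infty$.
\end{cor}

Our construction draws on an unbounded number of blocks. Many classical normalizers use only a fixed number of batch means or cosine coefficients, and in the limit these are functions of finitely many independent copies of $G$. For the supremum norm this can never suffice, however heavy the tails are allowed to be.

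\begin{theo}[Finitely many replicates do not suffice]\label{theo:finite}
Let $K\in\N$ and let $v:\Cspace^K\to(0,\infty)$ be Borel. Let $G_0,\dots,G_K$ be independent copies of $G$. Then the law of $\norminf{G_0}/v(G_1,\dots,G_K)$ is not the same for all nonzero centered Gaussian elements $G$ of $\Cspace$ of finite rank.
\end{theo}

\subsection{General statistics}

The existence question has a complete answer that involves no Gaussian structure. Let $\mathcal P$ be any family of atomless laws on $(0,\infty)$, thought of as the possible limits of a statistic. Under $P\in\mathcal P$ let $N_0,N_1,\dots$ be independent with law $P$, and set
\[
 \nu_k=\sup_{P\in\mathcal P}\Pr\big(e^k\le N_0/N_1<e^{k+1}\big),\qquad k\in\mathbb Z .
\]

\begin{theo}[Characterization of selfnormalizable families]\label{theo:general}
The following are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For each $P\in\mathcal P$ there is a variable $V_P$ with values in $(0,\infty)$, independent of $N_0$, such that the law of $N_0/V_P$ does not depend on $P$.
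\item $\sum_{k\in\mathbb Z}\nu_k<\infty$.
\item There is a homogeneous function $v$ such that the law of $N_0/v(N_1,N_2,\dots)$ does not depend on $P$, and $v$ is continuous in the product topology at $P^\N$-almost every point for each $P\in\mathcal P$.
\end{enumerate}
\end{theo}

In (a) the normalizer may use the true law, whereas in (c) it sees only replicates. So whenever an oracle can make a statistic pivotal by independent rescaling, selfnormalization can do so too. The continuity in (c) is what allows one to pass to weak limits.

\begin{rem}[Other norms, relevant hypotheses and scope]\label{rem:scope}~
\begin{enumerate}[label=(\arabic*)]
\item Theorems~\ref{theo:main}, \ref{theo:nogo} and \ref{theo:exist} hold with the same proofs if $N_n$ and $N_{n,j}$ are defined with any continuous norm on $\Cspace$. This includes the $L^p$ norms and supremum norms with a fixed positive weight.
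\item For relevant hypotheses one might try to normalize $\sqrt n(\norminf{\widehat d_n}-\norminf d)$. This fails for a simpler reason as soon as the extremal set $\mathcal E=\{t:|d(t)|=\norminf d\}$ has two points. For errors $\epsilon_i=\xi_i\phi$ with independent standard normal $\xi_i$, the limit is a multiple of $\max_{t\in\mathcal E}\xi_1\phi(t)d(t)$ \citep{dka}. It is positive with probability $1/2$ if $\phi=d$, and with probability one if $\phi d$ takes both signs on $\mathcal E$. A normalizer cannot change the sign. Hence a continuous pivotal limit requires a modified numerator, such as that of \citet{bastian}.
\item A single level can be made exact without heavy tails. If $V_n$ is the $j$th largest of $N_{n,1},\dots,N_{n,m}$, then $\Pr(N_n>V_n)\to j/(m+1)$, as in the Monte Carlo tests of \citet{dwass}. The obstruction concerns one scale that serves a range of levels. Normalizers that vary with $t$ are not covered by our results.
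\end{enumerate}
\end{rem}

\section{Numerical Illustration}

Theorem~\ref{theo:exist} is an existence result. The critical values of our examples are far too large for practical use, and we report no simulations. The obstruction, on the other hand, is numerically visible.

If $V$ is independent of $G$, then $|\E(\norminf G/V)^{\ii s}|\le|\E\norminf G^{\ii s}|$. Let $\xi$ be standard normal and $F(t)=\Pr(|\xi|\le t)$. For $\zeta>0$ the variable $\max(\zeta,|\xi|)$ is a weak limit of Gaussian supremum norms (see Section~\ref{sec:finite}). Differentiation in $\zeta$ shows that
\[
 \E\max(\zeta,|\xi|)^{\ii s}
 =\frac{2^{\ii s/2}}{\sqrt\pi}\,\Gamma\Big(\frac{1+\ii s}2\Big)+\ii s\int_0^\zeta t^{\ii s-1}F(t)\,dt .
\]
At $\zeta=1/4$ and $s=2.6$ the two terms are approximately $0.183-0.004\,\ii$ and $-0.184+0.018\,\ii$, so the sum has modulus below $0.02$. For Student's variable $t_K$ we have
\[
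 c_K:=\big|\E|t_K|^{2.6\,\ii}\big|=\frac{|\Gamma(K/2+1.3\,\ii)|}{\Gamma(K/2)\sqrt{\cosh(1.3\pi)}} .
\]
Hence there is a covariance for which the total variation distance between $\norminf G/V$ and $|t_K|$ is at least $(c_K-0.02)/2$, for every $V$ independent of $G$. Table~\ref{tab} lists this bound.

\begin{table}[ht]
\centering
\caption{Distance from Student's law that no independent normalizer can avoid. Entries are rounded down.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
$K$ & 2 & 4 & 10 & $\infty$\\
\midrule
$c_K$ & 0.068 & 0.111 & 0.152 & 0.183\\
Lower bound & 0.024 & 0.045 & 0.066 & 0.081\\
\bottomrule
\end{tabular}
\end{table}

\section{Appendix}

\subsection{Reduction to a known break}

Let $\bar\epsilon^{(1)}$ and $\bar\epsilon^{(2)}$ be the averages of the errors over $i\le k_0$ and $i>k_0$. Put $\tau_n=k_0/n$, $Z_n(r)=\mathbb U_n(r)-r\mathbb U_n(1)$ and
\[
 \widetilde G_n=\sqrt{n\tau_n(1-\tau_n)}\,(\bar\epsilon^{(1)}-\bar\epsilon^{(2)})=\frac{Z_n(\tau_n)}{\sqrt{\tau_n(1-\tau_n)}} .
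\]

\begin{lemma}[Oracle reduction]\label{lem:oracle}
If \textnormal{(A1)} holds and $d\neq0$, then $|\widehat k_n-k_0|=o_p(\sqrt n)$ and
\[
 \big\lVert\sqrt{n\widehat\tau_n(1-\widehat\tau_n)}\,(\widehat d_n-d)-\widetilde G_n\big\rVert_\infty=o_p(1).
\]
\end{lemma}

\begin{proof}
We have $n^{-1/2}\sum_{i\le k}(X_i-\overline X_n)=a(k)d+Z_n(k/n)$, where
\[
 a(k)=n^{-3/2}\min(k,k_0)\{n-\max(k,k_0)\}.
\]
Write $a_0=a(k_0)$ and $\widehat a=a(\widehat k_n)$. Then $a_0\to\infty$ and $a_0-\widehat a\ge c|\widehat k_n-k_0|/\sqrt n$ for some $c>0$ and all large $n$. The function $\gamma(a)=\norminf{ad+Z_n(\tau_n)}$ is convex. Together with the definition of $\widehat k_n$ this gives
\[
 (a_0-\widehat a)\frac{\gamma(a_0)-\gamma(0)}{a_0}\le\gamma(a_0)-\gamma(\widehat a)\le\norminf{Z_n(\widehat\tau_n)-Z_n(\tau_n)} .
\]
The fraction tends to $\norminf d>0$ in probability. The right side is $O_p(1)$, so $\widehat\tau_n$ is consistent. By asymptotic equicontinuity the right side is then $o_p(1)$, which proves the first claim. The second follows from
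\[
 \sqrt{n\widehat\tau_n(1-\widehat\tau_n)}\,(\widehat d_n-d)
 =\frac{Z_n(\widehat\tau_n)+\{\widehat a-\sqrt n\,\widehat\tau_n(1-\widehat\tau_n)\}d}{\sqrt{\widehat\tau_n(1-\widehat\tau_n)}},
\]
because the term in braces is at most $|\widehat k_n-k_0|/\sqrt n$ in absolute value.
\end{proof}

\subsection{Proof of Theorem \ref{theo:nogo}}

We use two classical results. By the theorem of \citet{dvoretzky}, every infinite-dimensional normed space contains, for each $\delta>0$, vectors $e_1,e_2,e_3$ such that
\begin{equation}\label{eq:dv}
 e^{-\delta}|u|\le\Big\|\sum_{j=1}^3u_je_j\Big\|\le e^\delta|u|,\qquad u\in\R^3,
\end{equation}
where $|u|$ is the Euclidean norm. By \citet[Theorem XII]{pw}, a nonzero $f\in L^2(\R)$ whose Fourier transform vanishes on a half-line satisfies
\begin{equation}\label{eq:pw}
 \int_\R\frac{\big|\log|f(x)|\big|}{1+x^2}\,dx<\infty .
\end{equation}

\begin{lemma}[Every high frequency is a zero]\label{lem:zero}
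There is an absolute constant $s_0$ with the following property. For every $s\ge s_0$, every infinite-dimensional normed space contains linearly independent $\phi_1,\phi_2,\phi_3$ such that
\[
 \E\|\xi_1\phi_1+\xi_2\phi_2+\xi_3\phi_3\|^{\ii s}=0,
\]
where $\xi$ is standard normal in $\R^3$.
\end{lemma}

\begin{proof}
Let $U=\xi/|\xi|$. Then $U_3$ is uniform on $[-1,1]$, and $U_1^2-U_2^2=(1-U_3^2)\cos2\vartheta$ with an independent uniform angle $\vartheta$. In terms of the Bessel function $J_0$,
\[
 \Phi(x,y):=\E\,e^{\ii\{x(U_1^2-U_2^2)+yU_3^2\}}=\int_0^1J_0\big(x(1-u^2)\big)e^{\ii yu^2}\,du .
\]
We first show that $\Phi$ has a zero that survives perturbation. The first two positive zeros of $J_0$ are $j_1\approx2.40$ and $j_2\approx5.52$. For $x\in[j_1,5]$ put
\[
 w(x)=1-j_1/x,\qquad\Psi(x,y)=e^{-\ii yw(x)}\Phi(x,y).
\]
On this range $J_0(x(1-u^2))$ has the sign of $u^2-w(x)$. Hence
\[
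 \operatorname{Im}\Psi(x,y)=\int_0^1J_0\big(x(1-u^2)\big)\sin\big(y\{u^2-w(x)\}\big)\,du
\]
is nonzero and has the sign of $y$ for $0<|y|\le1$. Clearly $\Psi(j_1,0)>0$. The power series of $J_0$ gives
\begin{align*}
 \Psi(5,0)&=\sum_{k\ge0}(-1)^k\frac{(25/4)^k}{(k!)^2}\prod_{j=1}^{2k}\frac{2j}{2j+1}\\
 &=1-3.3333+3.9683-2.3125+0.7935-0.1790+0.0285-\cdots ,
\end{align*}
with terms rounded to four decimals. The remaining terms alternate and decrease in modulus, so $\Psi(5,0)<-0.03$.

For a small $y_0\in(0,1]$ consider the rectangle $\mathcal R=[j_1,5]\times[-y_0,y_0]$. The real part of $\Psi$ is positive on its left side and negative on its right side. The imaginary part is negative on the lower side and positive on the upper side. These strict inequalities persist under small uniform perturbations. By the Poincar\'e--Miranda theorem there is therefore an absolute constant $\delta_0>0$ such that every continuous function within $\delta_0$ of $\Phi$ on $\mathcal R$ has a zero in $\mathcal R$.

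Now let $s\ge20$ and choose $e_1,e_2,e_3$ as in \eqref{eq:dv} with $\delta=s^{-2}$. For $(x,y)\in\mathcal R$ put $(a_1,a_2,a_3)=(x,-x,y)$ and $\phi_j=(1+2a_j/s)^{1/2}e_j$. Then
\[
 s\log\Big\|\sum_jU_j\phi_j\Big\|=\frac s2\log\Big(1+\frac2s\sum_ja_jU_j^2\Big)+O(s^{-1})=\sum_ja_jU_j^2+O(s^{-1}),
\]
with absolute implied constants. Thus $\E\|\sum_jU_j\phi_j\|^{\ii s}$ is a continuous function of $(x,y)$ within $O(s^{-1})$ of $\Phi$. It has a zero once $s$ exceeds an absolute constant. The claim follows because $|\xi|$ and $U$ are independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:nogo}]
\emph{Step 1: asymptotic independence.} We average over the means, as in the proof of the almost everywhere convolution theorem \citep[Chapter 8]{vdv}. Fix $\phi_1,\phi_2,\phi_3$ with span $E_0$, and let $G=\sum_j\xi_j\phi_j$. Draw $\mu_1$ and $\mu_2$ independently and uniformly from the unit ball of $E_0$, independently of the errors. By dominated convergence, the hypotheses of the theorem and the conclusion of Lemma~\ref{lem:oracle} remain true for this mixture.

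Write $\mu=(\mu_1,\mu_2)$ and $\bar\epsilon=(\bar\epsilon^{(1)},\bar\epsilon^{(2)})$. The data are a function of the segment means $\mu+\bar\epsilon$ and of the residuals $R_n$ from these means. Since the errors are independent and Gaussian, $R_n$, $\bar\epsilon$ and $\mu$ are independent. Moreover $\mu$ has a Lebesgue density on $E_0^2$ and $\bar\epsilon\to0$ in probability. By continuity of translations in $L^1$, the total variation distance between $(R_n,\bar\epsilon,\mu+\bar\epsilon)$ and $(R_n,\bar\epsilon,\mu)$ tends to zero.

The variable $\widetilde G_n$ is a function of $\bar\epsilon$ and has the law of $G$. Hence the law of $(\widetilde G_n,V_n)$ is within $o(1)$ of a product measure in total variation. Take any subsequence along which $-\log V_n$ converges in distribution in $[-\infty,\infty]$, with limit $Y$. Along it,
\[
 \log T_n\cond\log\norminf G+Y,\qquad\text{with $G$ and $Y$ independent.}
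\]

\emph{Step 2: the limit does not depend on $G$.} We have $\log\norminf G=\log|\xi|+\log\norminf{\sum_jU_j\phi_j}$, with independent summands. The density of $\log|\xi|$ is $\sqrt{2/\pi}\exp(3x-e^{2x}/2)$, which is bounded and holomorphic in the strip $|\operatorname{Im}x|<\pi/8$. So the restriction to $\R$ of the law of $\log\norminf G+Y$ has a bounded real analytic density $f$. The function $H(x)=\Pr(\log\norminf G+Y>x)$ is real analytic, with $H'=-f$.

In case (a), $f$ is the density of $\log\T$. In case (b), $H(\log q_\alpha)=\alpha$ for uncountably many $\alpha$. This determines the analytic function $H$ and shows that it is not constant. In both cases $f$ is nonzero and depends neither on the $\phi_j$ nor on the subsequence.

\emph{Step 3: conclusion.} For every choice of the $\phi_j$,
\[
 \int e^{\ii sx}f(x)\,dx=\E\norminf G^{\ii s}\;\E\big[e^{\ii sY};|Y|<\infty\big].
\]
By Lemma~\ref{lem:zero}, applied to the space of polynomials, this vanishes for $s\ge s_0$. By conjugation it also vanishes for $s\le-s_0$. Thus \eqref{eq:pw} holds. Put $\omega(x)=-\log\int_x^\infty f$. Jensen's inequality gives $0\le\omega(x)\le\int_x^{x+1}|\log f|$, so $\int_1^\infty\omega(x)x^{-2}dx<\infty$. In case (a) this is \eqref{eq:logint}.

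If $\int e^{\eta x}f(x)\,dx$ were finite for some $\eta>0$, then $\omega(x)\ge\eta x-C$ for a constant $C$, and the last integral would diverge. The same argument applies to $f(-x)$. Hence
\begin{equation}\label{eq:nomoment}
 \int e^{\eta x}f(x)\,dx=\infty\qquad\text{for all }\eta\ne0,
\end{equation}
which completes the proof of (a).

For (b), suppose that $\sup_{\mu_1,\mu_2}\E V_n^\eta$ is bounded along a subsequence. By Jensen's inequality we may assume $0<|\eta|\le1$. Apply Step 1 along a further subsequence. Fatou's lemma gives $\E e^{-\eta Y}<\infty$. Also $\E\norminf G^{-\eta}<\infty$, because $G$ has rank three. Then $\int e^{-\eta x}f(x)\,dx<\infty$, which contradicts \eqref{eq:nomoment}.
\end{proof}

\subsection{Proofs of Theorem \ref{theo:exist} and Corollary \ref{cor:cusum}}

Every $f\in\mathcal B_a$ satisfies $f(x+h)\le e^{a|h|}f(x)$ by Gronwall's inequality, so it is positive everywhere. It is bounded by $\int|f'|\le a$, and the derivative bounds then make it real analytic. Write $\nabla_hf=f-f(\cdot-h)$. From
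\[
 \nabla_{h_1}\cdots\nabla_{h_m}f(y)=\int_0^{h_1}\!\!\cdots\int_0^{h_m}f^{(m)}(y-u_1-\dots-u_m)\,du_m\cdots du_1
\]
we obtain
\begin{equation}\label{eq:diff}
 |\nabla_{h_1}\cdots\nabla_{h_m}f|\le f\prod_{j=1}^m\big(e^{a|h_j|}-1\big).
\end{equation}

\begin{lemma}[Products]\label{lem:product}
Let $a_k>0$ and $\sum_ka_k\le a$. Then $\Pi(x)=\prod_k\varphi(a_kx)$ is positive and smooth, and
\[
 |\Pi^{(m)}|\le a^m\Pi,\qquad\Pi(x)\le(2/3)^{\#\{k:\,a_k|x|\ge\pi\}} .
\]
For $a_k=a/(2k^2)$ the function $\Pi$ is integrable, so a multiple of it lies in $\mathcal B_a$.
\end{lemma}

\begin{proof}
We have $1/3\le\varphi\le1$ on $\R$ and $\varphi(x)\le2/3$ for $|x|\ge\pi$. Since $\sin x/x=\int_0^1\cos(ux)\,du$, also $|\varphi^{(m)}|\le1/4\le\varphi$ for $m\ge1$. The Leibniz rule gives the derivative bound for finite products. As $\varphi$ is entire and $\varphi(z)=1+O(z^2)$, the product converges locally uniformly on $\mathbb C$, together with its derivatives, and the limit has no real zero. For $a_k=a/(2k^2)$ the exponent in the second bound is $\lfloor\sqrt{a|x|/(2\pi)}\rfloor$, which gives integrability.
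\end{proof}

\begin{lemma}[Gaussian norms]\label{lem:gauss}
Let $G$ and $G'$ be independent copies of a nonzero centered Gaussian element of a separable Banach space. Then $\|G\|$ has an atomless law on $(0,\infty)$, and $D=\log(\|G\|/\|G'\|)$ satisfies $\E(e^{|D|/7}-1)\le1/3$.
\end{lemma}

\begin{proof}
Gaussian measures on separable Banach spaces are log-concave and, when centered, charge every ball around the origin. So $r\mapsto\Pr(\|G\|\le r)$ is positive and log-concave on $(0,\infty)$, hence continuous. Also $\Pr(G=0)=0$.

Let $\vartheta_0$ maximize $h(\vartheta)=\|G\cos\vartheta+G'\sin\vartheta\|$, and let $\ell$ be a linear functional of norm one that attains the norm of $G\cos\vartheta_0+G'\sin\vartheta_0$. The sinusoid $\ell(G\cos\vartheta+G'\sin\vartheta)$ has its maximum $h(\vartheta_0)$ at $\vartheta_0$. Hence
\[
 h(\vartheta)\ge h(\vartheta_0)|\cos(\vartheta-\vartheta_0)| .
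\]
For $t\ge1$, the inequality $h(\vartheta+\pi/2)>th(\vartheta)$ thus implies $|\cos(\vartheta-\vartheta_0)|<1/t$. This holds for a fraction $(2/\pi)\arcsin(1/t)\le1/t$ of all angles. For each fixed $\vartheta$ the pair $(h(\vartheta),h(\vartheta+\pi/2))$ has the law of $(\|G\|,\|G'\|)$. Therefore $\Pr(|D|>x)\le2e^{-x}$, and
\[
 \E(e^{|D|/7}-1)\le\int_0^\infty\tfrac17e^{x/7}\,2e^{-x}\,dx=\tfrac13 .\qedhere
\]
\end{proof}

We need the following case of the theorem of \citet{keane}. For every continuous $h:(0,1)\to[1/4,3/4]$ there is a rule, not depending on $p$, that reads almost surely finitely many independent Bernoulli$(p)$ variables and returns a Bernoulli$(h(p))$ variable, for every $p\in(0,1)$.

\begin{lemma}[Exact deconvolution from replicates]\label{lem:sampler}
Let $\mathcal P$ be a family of atomless laws on $(0,\infty)$. Under $P\in\mathcal P$ let $N_0,N_1,\dots$ be independent with law $P$, and let $D,D_1,D_2,\dots$ be independent copies of $\log(N_0/N_1)$. Suppose that $f\in\mathcal B_a$ for some $a>0$ and that
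\begin{equation}\label{eq:contract}
 \E|\nabla_{D_1}\cdots\nabla_{D_m}f(y)|\le3^{-m}f(y)\qquad(m\ge1,\ y\in\R,\ P\in\mathcal P).
\end{equation}
Then there is a homogeneous function $v$, depending only on $f$, with the following properties for every $P\in\mathcal P$. It is continuous at $P^\N$-almost every point, and $\log\{N_0/v(N_1,N_2,\dots)\}$ has density $f$.
\end{lemma}

\begin{proof}
\emph{The target.} Fix $P$ and define the bounded operator $A\psi=\E\nabla_D\psi$ on $L^1(\R)$. By \eqref{eq:contract} the series $g=\sum_{m\ge0}A^mf$ converges pointwise and in $L^1$, and $|g-f|\le f/2$. Since $\int A^mf=0$ for $m\ge1$, the function $g$ is a probability density. Moreover
\[
 \E\,g(\cdot-D)=g-Ag=f .
\]
So $D+Y$ has density $f$ if $Y$ has density $g$ and is independent of $D$. It remains to produce such a $Y$ from $N_2,N_3,\dots$ by a scale invariant rule that does not involve $P$. We then put $v=N_1e^{-Y}$.

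\emph{The inputs.} Split the indices $2,3,\dots$ into disjoint pairs. A pair $(j,j')$ can supply either a copy $\log(N_j/N_{j'})$ of $D$ or a fair bit $\mathbf 1\{N_j>N_{j'}\}$. A sequence of such bits gives the binary digits of a uniform variable on $(0,1)$. Allocating the pairs in advance, we obtain countably many copies of $D$ and countably many uniform variables, all independent. Each is a scale invariant function of $(N_j)$ that is continuous at every sequence with distinct positive entries. No input is used twice below.

\emph{The rule.} Repeat the following round until a proposal is accepted.
\begin{enumerate}[label=(\arabic*)]
\item Draw a proposal $y$ from $f$ by applying its quantile function to a uniform variable. Draw $m\ge1$ with probability $2\cdot3^{-m}$. Put $\Lambda=2^m\lceil\sup f/f(y)\rceil$.
\item The variable $H_m(y)=\nabla_{D_1}\cdots\nabla_{D_m}f(y)/f(y)$ is bounded by $\Lambda$ in modulus. With a uniform variable $U$, the indicator $\mathbf 1\{\Lambda(2U-1)<H_m(y)\}$ is therefore Bernoulli with parameter
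\[
 p=\frac12+\frac{A^mf(y)}{2\Lambda f(y)}\in(0,1).
\]
Feed independent copies of this indicator into the Keane--O'Brien rule for the function $h(p)=\frac12+\frac12\,3^m\Lambda(p-\frac12)$, truncated to $[1/4,3/4]$. Accept $y$ if the rule returns one.
\end{enumerate}
By \eqref{eq:contract} the truncation is inactive at the true $p$. Given $y$, the acceptance probability is thus
\[
 \sum_{m\ge1}2\cdot3^{-m}\Big\{\frac12+\frac{3^mA^mf(y)}{4f(y)}\Big\}=\frac{g(y)}{2f(y)} .
\]
Each round accepts with probability $1/2$, and the accepted proposal $Y$ has density $g$. For sequences $x$ on which a step is undefined or the procedure does not stop, put $Y=0$. If $x_1=0$, put $v(x)=1$. This defines a homogeneous Borel function $v$.

\emph{Continuity.} Almost surely the procedure stops after finitely many comparisons. Almost surely none of them is a tie, since each involves a fresh uniform variable. Also $\sup f/f(y)$ is almost surely not an integer, because $f$ is analytic and not constant. At almost every point, all decisions therefore stay the same on a neighbourhood, and the accepted proposal is continuous at that point.
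\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:exist}]
Let $\mathcal P$ be the family of the laws of all Gaussian norms in Lemma~\ref{lem:gauss}. By that lemma and \eqref{eq:diff}, every $f\in\mathcal B_{1/7}$ satisfies \eqref{eq:contract}. Take $v$ from Lemma~\ref{lem:sampler}.

With probability tending to one, $\widehat\tau_n/2\le\tau_n$. On this event all blocks lie before the break, so the mean cancels in every bridge and $S_n$ may be replaced by $\mathbb U_n$. Define $\mathbb B^I$ from $\mathbb B$ as $\mathbb B_n^I$ was defined from $S_n$, and put $b=\tau_0/2$. By (A1), Lemma~\ref{lem:oracle} and the continuous mapping theorem,
\[
 (N_n,N_{n,1},N_{n,2},\dots)\cond(\norminf{G_0},\norminf{G_1},\norminf{G_2},\dots)
\]
in the product topology, where
\[
 G_0=\frac{\mathbb B(\tau_0)-\tau_0\mathbb B(1)}{\sqrt{\tau_0(1-\tau_0)}},\qquad G_j=2\,\mathbb B^{I_j(b)}(1/2)\quad(j\ge1).
\]
The processes $\mathbb B^{I_j(b)}$, $j\ge1$, are independent copies of $\mathbb B^{[0,1]}$, and they are independent of $(\mathbb B(r))_{r\ge b}$. Hence $G_0,G_1,\dots$ are independent copies of $G$. Since $v$ is almost surely continuous, a second application of the continuous mapping theorem finishes the proof.
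\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cusum}]
Let $d=0$. The limit of $\mathcal C_n^{[0,1]}$ is a function of $(\mathbb B(r))_{r\ge b}$. It is the norm of a nonzero centered Gaussian element of $C([b,1-b]\times[0,1])$. As above, the limits of the $\mathcal C_n^{I_j(b)}$ are further independent copies of it, and the first claim follows in the same way. If $\tau_0\in(b,1-b)$, the denominator does not depend on $d_n$ for large $n$. The numerator is at least $\sqrt n\,\tau_n(1-\tau_n)\norminf{d_n}-O_p(1)$, which tends to infinity.
\end{proof}

\subsection{Proof of Theorem \ref{theo:main}}

\begin{proof}
Put $\ell_k=\log q(2^{-k})\ge1$ for $k\ge1$. This sequence is nondecreasing, and \eqref{eq:test} is equivalent to $\sum_k1/\ell_k<\infty$.

Suppose that an exact normalizer satisfies $\Pr(\log\T>\ell_k)\le2^{-k}$ for all $k\ge k_1$. Then
\[
 |\log\Pr(\log\T>x)|\ge\log2\sum_{k\ge k_1}\mathbf 1\{x\ge\ell_k\}.
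\]
Integrating against $x^{-2}$ and using \eqref{eq:logint} gives $\sum_k1/\ell_k<\infty$.

Conversely, let the sum be finite and choose $k_1$ with $3\pi\sum_{k\ge k_1}1/\ell_k\le1/14$. By Lemma~\ref{lem:product}, the function
\[
 f(x)=c\prod_{k\ge1}\varphi\Big(\frac x{28k^2}\Big)\prod_{k\ge k_1}\varphi\Big(\frac{\pi x}{\ell_k}\Big)^3
\]
belongs to $\mathcal B_{1/7}$ for a suitable constant $c$. The first product is integrable. The second is at most $(8/27)^{j-k_1+1}$ for $x\ge\ell_j$ and $j\ge k_1$. Hence $\int_{\ell_j}^\infty f\le2^{-j-1}$ for all large $j$. Theorem~\ref{theo:exist} gives an exact normalizer for which $\log\T$ has density $f$. For large $j$ and $\alpha\in[2^{-j-1},2^{-j}]$ we obtain
\[
 \Pr(\T>q(\alpha))\le\Pr(\log\T>\ell_j)\le\alpha.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{theo:finite}}\label{sec:finite}

The proof continues a variance parameter into the complex plane, following \citet{linnik}. Zeros then appear there by the mechanism that \citet{yanglee} found for partition functions.

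\begin{proof}
Suppose that the ratio always has the law of $\T$. Choose $s>0$ so small that $c=\E\T^{\ii s}\ne0$. Let $\phi_1,\phi_2,\dots\in\Cspace$ have norm one and disjoint supports. For $\zeta>0$ and integers $m,l\ge2$ consider
\[
 G=\frac1\zeta\sum_{j=1}^m\xi_j\phi_j+\frac1{\sqrt{2\log l}}\sum_{j=m+1}^{m+l}\xi_j\phi_j ,
\]
with independent standard normal $\xi_j$. Put $M_m=\max_{j\le m}|\xi_j|$. As $l\to\infty$, we have $\norminf G\to\max(M_m/\zeta,1)$ in probability. Therefore
\[
 \E\norminf G^{\ii s}\to\zeta^{-\ii s}\chi_m(\zeta),\qquad\chi_m(\zeta):=\E\max(\zeta,M_m)^{\ii s}.
\]
With the entire function $F(t)=\sqrt{2/\pi}\int_0^te^{-u^2/2}du$ we have
\begin{equation}\label{eq:chi}
 \chi_m(\zeta)=\chi_m(1)+\ii s\int_1^\zeta t^{\ii s-1}F(t)^m\,dt .
\end{equation}
This formula extends $\chi_m$ holomorphically to the sector $S=\{\zeta\neq0:|\arg\zeta|<\pi/4\}$.

Conditioning on the first $m$ coefficients of each of $G_1,\dots,G_K$ gives
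\[
 w_l(\zeta):=\E\,v(G_1,\dots,G_K)^{-\ii s}=\Big(\frac\zeta{\sqrt{2\pi}}\Big)^{mK}\int_{\R^{mK}}u_l(x)e^{-\zeta^2|x|^2/2}\,dx,
\]
where $|u_l|\le1$ and $u_l$ does not depend on $\zeta$. So $w_l$ is holomorphic on $S$ and bounded by $(|\zeta|^2/\operatorname{Re}\zeta^2)^{mK/2}$, uniformly in $l$. By Montel's theorem a subsequence converges to a holomorphic function $w$. Our hypothesis says that $w_l(\zeta)\,\E\norminf G^{\ii s}=c$ for $\zeta>0$. Hence $w(\zeta)\zeta^{-\ii s}\chi_m(\zeta)=c$ on the positive axis, and therefore on $S$. In particular $\chi_m$ has no zero in $S$.

The functions $h_m=m^{-1}\log|\chi_m|$ are thus harmonic on $S$. By \eqref{eq:chi} they are locally uniformly bounded above. Since $M_m/\sqrt{2\log m}\to1$ in probability, $|\chi_m(1)|\to1$. On a small disc around $1$ we have $\sup|F|<1$, so \eqref{eq:chi} gives $h_m\to0$ there. By Harnack's principle and the identity theorem for harmonic functions, $h_m\to0$ locally uniformly on $S$. Cauchy's estimate now yields
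\[
 |s\zeta^{\ii s-1}F(\zeta)^m|=|\chi_m'(\zeta)|\le e^{o(m)},\qquad\zeta\in S .
\]
Hence $|F|\le1$ on $S$, and by continuity on its closure. But $\cos x\ge1-x^2/2$ gives
\[
 |F(2e^{\ii\pi/4})|\ge\sqrt{\frac2\pi}\int_0^2\cos\Big(\frac{t^2}2-\frac23\Big)dt\ge\sqrt{\frac2\pi}\cdot\frac{74}{45}>1,
\]
a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{theo:general}}

\begin{proof}
Clearly (c) implies (a). Throughout, let $D=\log(N_0/N_1)$.

Assume (a), and put $Y=-\log V_P$ and $Z=\log N_0+Y$. Let $Y'$ be a further independent copy of $Y$ and $Z'=\log N_1+Y'$. The law of $(Z,Z')$ does not depend on $P$. Choose an integer $L$ with $\Pr(|Z|\le L)>1/2$. Conditioning on $N_0$ shows that some interval of length $2L$ contains $Y$ with probability greater than $1/2$. Hence $\Pr(|Y-Y'|\le2L)>1/4$. Since $Z-Z'=D+Y-Y'$, independence gives
\[
 \nu_k\le4\,\Pr(k-2L\le Z-Z'<k+1+2L).
\]
Thus $\sum_k\nu_k\le4(4L+1)$, which is (b).

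Assume (b). Choose an integer $L\ge1$ such that the measure $\nu=\sum_{k\notin[-L,L)}\nu_k\delta_k$ has mass at most $1/40$. Choose $a>0$ with $e^{aL}\le11/10$, and take $\kappa\in\mathcal B_a$ from Lemma~\ref{lem:product}. Let $f$ be the density proportional to
\[
 \sum_{j\ge0}(20\nu)^{*j}*\kappa .
\]
It is a mixture of translates of $\kappa$, so $f\in\mathcal B_a$. By construction $\nu*f\le f/20$.

Define commuting positive operators by $R_h\psi=\psi/10$ for $h\in[-L,L)$ and $R_h\psi=\psi+\psi(\cdot-h)$ otherwise. Apply \eqref{eq:diff} to the differences with $h_j\in[-L,L)$, and then the triangle inequality to the others. This gives
\[
 |\nabla_{h_1}\cdots\nabla_{h_m}f|\le R_{h_1}\cdots R_{h_m}f .
\]
For $h\in[k,k+1)$ we have $f(\cdot-h)\le e^af(\cdot-k)$. Hence, for every $P\in\mathcal P$,
\[
 \E R_Df\le\frac f{10}+\frac f{40}+e^a\,\nu*f\le\frac f3 .
\]
By independence and positivity, $\E R_{D_1}\cdots R_{D_m}f\le3^{-m}f$. So \eqref{eq:contract} holds, and Lemma~\ref{lem:sampler} gives (c).
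\end{proof}

\end{document}
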